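# Polynomial-Time Online Learning for Minimizing Maximum Tardiness with Speed Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial online learning for minimizing maximum tardiness (OMMT), introduced by Chen, Hatano and Takimoto. In each round the learner orders $n$ jobs before seeing their processing times and due dates. Its largest cumulative tardiness is compared with $\alpha$ times that of the best fixed order. The known learner with $\alpha=O(\log n)$ solves an integer program in every round.

We show that any polynomial amount of speed augmentation gives a nearly optimal factor in polynomial time. For every fixed $\delta>0$ and every speed $s\ge n^\delta$, we give a polynomial-time learner with expected $\alpha$-regret $\mathrm{poly}(n)\sqrt T$ for $\alpha=O(\log^4 n/s)$. Every learner needs $\alpha=\Omega(\log n/s)$. In particular, speed $n^\delta$ suffices for sublinear $1$-regret. In quasi-polynomial time, speed $2^{O(\sqrt{\log n\log\log n})}$ suffices.

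The main ingredient is a rounding of the level-$k$ Sherali–Adams relaxation of comparison matrices. At speed $n^{1/k}(\log n)^{O(k)}$, it controls the tardiness of every job on all instances simultaneously. The exponent $\Theta(1/k)$ is optimal for this relaxation.

## 1 Introduction

Meeting due dates on a single machine is one of the oldest scheduling problems. When the processing times and due dates are known, Lawler's algorithm [12] minimizes the maximum tardiness in quadratic time.

Chen, Hatano and Takimoto [5] proposed a repeated version, OMMT, in which each order must be chosen before the data are revealed. For an adversarial environment, they proved that the best factor $\alpha$ allowing sublinear $\alpha$-regret is $\Theta(\log n)$. Their learner solves a mixed-integer program (MIP) in every round. They asked for a polynomial-time learner and suggested rounding a linear relaxation of the MIP.

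The obstacle is that tardiness is not linear in the schedule. A fractional schedule can meet every due date on average although each permutation misses some due date by a large factor. Moreover, the rounding must be done without knowing the instance. We give the learner a machine of speed $s$, while the comparator keeps speed $1$. This does not make the problem trivial, since due dates may be zero and processing times may differ by arbitrary factors. In fact, the linear relaxation of the MIP cannot be rounded at speed $o(\sqrt n)$ with any finite loss (Proposition 1).

Our main result is Theorem 3. For every $k\ge1$, it gives a learner that takes $n^{O(k)}$ time per round and achieves sublinear $\alpha$-regret with

$$\alpha=O\!\left(\frac{12^k\log^4 n}{s}\right)\qquad\text{whenever}\qquad s\ge n^{1/k}\,(O(\log n))^{k+2}.$$

Every learner needs $\alpha=\Omega(\log n/s)$ (Theorem 2). Thus, at any polynomial speed, polynomial time comes within a factor $O(\log^3 n)$ of unlimited computation.

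The result also has an interpretation at speed $1$. If the learner's due dates are multiplied by $n^\delta$, then $\alpha=O(\log^4n)$ is achievable in polynomial time, and $\Omega(\log n)$ is still necessary. We make no claim for speed $1$ with unchanged due dates. The method extends to other nondecreasing costs, such as the number of rounds in which a job is late (Theorem 4).

The learner runs gradient descent on a lifted relaxation and rounds each iterate. The rounding must handle long chains of constraints of the form "this job precedes almost all of those jobs". Each constraint has a small error, and adding the errors along a chain is too expensive. We follow the chain by a random walk and condition on its endpoint. In expectation, only $O(\log n)$ moves substantially increase the probability of that endpoint. One level of the relaxation absorbs the errors of all the other moves (Lemma 2).

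### 1.1 Related Work

Efficient learners for permutations are known for total completion time [17], also under precedence constraints [7]. These losses are linear, as are those covered by the offline-to-online conversion of Kakade, Kalai and Ligett [8]. Bampis et al. [2] show that nonlinear min-max losses can make easy offline problems hard to learn. Kesselheim and Singla [10] reduce vector costs to scalar costs, and [5] applies their reduction to OMMT. We use a variant with the $\ell_q$ potential of Awerbuch et al. [1].

Speed augmentation is due to Kalyanasundaram and Pruhs [9]. Bansal et al. [3] use it for offline tardiness, where the schedule can depend on the instance. Levey and Rothvoss [14] apply the Sherali–Adams hierarchy [16] to makespan scheduling.

Our rounding uses region growing [13, 6] and a shortest-path computation in the style of Knuth [11]. Entropy bounds also appear in global correlation rounding [4, 15], where they limit the number of conditioning steps. Here, entropy limits the number of exceptional moves of an auxiliary walk.

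## 2 Preliminaries

Let $n\ge2$. An instance consists of processing times $\boldsymbol p\in\mathbb R_{\ge0}^n$ and due dates $\boldsymbol d\in\mathbb R_{\ge0}^n$. We write $p(S)=\sum_{j\in S}p_j$. A permutation $\sigma$ assigns position $\sigma(i)$ to job $i$. At speed $1$, the completion time of job $i$ is

$$C_i(\sigma)=\sum_{j:\,\sigma(j)\le\sigma(i)}p_j .$$

At speed $s\ge1$, its tardiness is $(C_i(\sigma)/s-d_i)_+=(C_i(\sigma)-sd_i)_+/s$. This identity gives the interpretation in terms of stretched due dates.

Running times count arithmetic operations. As usual, we treat linear programs and Euclidean projections onto polytopes as solvable in time polynomial in their size.

### 2.1 The OMMT Model with Speed Augmentation

In round $t$, the learner chooses $\sigma^{(t)}$ and then observes $(\boldsymbol p^{(t)},\boldsymbol d^{(t)})$. The instance may depend on the learner's earlier permutations. The normalized loss of job $i$ at speed $s$ is

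$$\ell^{(t)}_{i,s}(\sigma)=\frac1n\left(C^{(t)}_i(\sigma)/s-d^{(t)}_i\right)_+ .$$

Following [5], we assume $\ell^{(t)}_{i,1}(\sigma)\le1$ for all $t$, $i$ and $\sigma$. Define

$$\mathrm{ALG}^s_T=\max_i\sum_{t=1}^T\ell^{(t)}_{i,s}(\sigma^{(t)}),\qquad \mathrm{OPT}_T=\min_\sigma\max_i\sum_{t=1}^T\ell^{(t)}_{i,1}(\sigma).$$

The $\alpha$-regret at speed $s$ is $\mathrm{ALG}^s_T-\alpha\,\mathrm{OPT}_T$. Since the learner has the faster machine, we allow $\alpha<1$.

## 3 Rounding a Lifted Relaxation

### 3.1 The Relaxation

A *condition* is a set $E$ of ordered pairs of distinct jobs, where $(j,i)$ means that $j$ precedes $i$. The relaxation has a variable $x(E)$ for each condition with $|E|\le k+1$. For $|E|\le k$, write

$$\rho_E(i,j)=x\big(E\cup\{(j,i)\}\big)\quad(i\ne j),\qquad \rho_E(i,i)=0,\qquad \rho=\rho_\emptyset .$$

Let $Q_k$ be the polytope defined by $x\ge0$, $x(\emptyset)=1$ and, for all $|E|\le k$,

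$$\rho_E(i,j)+\rho_E(j,i)=x(E)\quad(i\ne j),\qquad \rho_E(i,l)\le\rho_E(i,j)+\rho_E(j,l). \tag{1}$$

By (1), adding a pair to a condition cannot increase $x$. Hence all coordinates lie in $[0,1]$. There are at most $n^{2k+2}$ coordinates, so $Q_k$ has Euclidean diameter at most $n^{k+1}$.

Define the *surrogate tardiness* of job $i$ by

$$F_i(x;\boldsymbol p,\boldsymbol d)=\max_{|E|\le k}\Big(\sum_{j\ne i}p_j\,\rho_E(i,j)+(p_i-d_i)\,x(E)\Big)_+ . \tag{2}$$

It is convex in $x$, and

$$(p_i-d_i)_+\le F_i\le\big(p([n])-d_i\big)_+ . \tag{3}$$

A permutation $\sigma$ gives a point $x_\sigma\in Q_k$, where $x_\sigma(E)$ indicates whether $\sigma$ satisfies $E$. At this point, $F_i$ equals the tardiness at speed $1$. For $k=0$, (1) and (2) give the linear relaxation of the MIP in [5].

For $k\ge1$, we fix the parameters

$$q=\lceil\ln n\rceil,\quad b=\lceil(2n)^{1/k}\rceil,\quad \gamma=\frac1{5q},\quad \varepsilon=\frac1{b(24q)^{k+1}},\quad \Delta=\frac{\gamma}{16\cdot12^k},$$

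$$s_k=b(24q)^{k+2},\qquad \beta_k=1+\frac{64q^2}{\Delta}=1+5120\cdot12^kq^3 .$$

Note that $\beta_k\le3s_k$.

**Theorem 1.** *There is a randomized algorithm that, given only $x\in Q_k$, outputs a permutation $\sigma$ in time $n^{O(k)}$ with the following property. For every instance $(\boldsymbol p,\boldsymbol d)$, every job $i$ and every $s\ge s_k$,*

$$\mathbb E\big[(C_i(\sigma)/s-d_i)_+\big]\le\frac{\beta_k}{s}\,F_i(x;\boldsymbol p,\boldsymbol d).$$

The rest of this section proves Theorem 1. Fix $x\in Q_k$.

### 3.2 Threshold Rounding

The algorithm recursively splits a set $V$ of jobs into an early part and a late part. It first selects a set $W$ to go early and a set $G$ to go late.

**Lemma 1.** *For every $V\subseteq[n]$ with $|V|\ge2$, one can find in polynomial time disjoint sets $W,G\subseteq V$, each of size at least $|V|/16$, such that $\rho(g,w)\ge\gamma$ for all $g\in G$ and $w\in W$.*

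Appendix A.1 proves this by region growing.

For a nonempty set $S$ and a job $i\notin S$, define

$$\lambda_i(S)=\min_{\nu}\ \max_{|E|\le k}\Big(\sum_{j\in S}\nu(j)\,\rho_E(i,j)-\varepsilon\,x(E)\Big)_+ , \tag{4}$$

where $\nu$ ranges over distributions on $S$. This is a linear program of size $n^{O(k)}$. A small value means that placing all of $S$ before $i$ could be costly on an instance with small surrogate tardiness.

**Algorithm 1: $\mathrm{Round}(V)$**

1. If $|V|=1$, return the single job.
2. Compute $W,G$ by Lemma 1. Set $S_0=W$, $\theta_0=0$, and $D(j)=0$ for $j\in W$.
3. For $r=0,1,\dots$, while $S_r\ne V$, choose $i\in V\setminus S_r$ minimizing $\min_{r'\le r}\big(\theta_{r'}+\lambda_i(S_{r'})\big)$. Set both $D(i)$ and $\theta_{r+1}$ to this value, and set $S_{r+1}=S_r\cup\{i\}$.
4. Draw $\theta$ uniformly from $[0,\Delta)\setminus\bigcup_{i\in V}\big[D(i)-\frac{\Delta}{2n},\,D(i)\big)$.
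5. Let $S=\{j\in V:D(j)\le\theta\}$. Return $\mathrm{Round}(S)$ followed by $\mathrm{Round}(V\setminus S)$.

Since $\lambda_i\ge0$, the sequence $\theta_r$ is nondecreasing. The set $S$ therefore equals $S_r$ for the last $r$ with $\theta_r\le\theta$. Step 3 then gives

$$\lambda_i(S)\ge D(i)-\theta\qquad\text{for all }i\in V\setminus S. \tag{5}$$

Clearly $W\subseteq S$. The main task is to show that $S$ contains no job of $G$.

### 3.3 Chaining Approximate Precedences

A distribution $\nu$ on jobs is an *$(r,\eta,c)$-step from $i$* if

$$\sum_j\nu(j)\,\rho_E(i,j)\le\eta\,x(E)+c\qquad\text{for all }|E|\le r .$$

Here $\eta\ge0$ is the *error* and $c\ge0$ is the *cost*. The triangle inequality combines $B$ consecutive steps into one with error $B\eta$. The next lemma gives error $O(\eta\log n)$ instead, at the price of one level.

**Lemma 2.** *Let $1\le r\le k$, $I\subseteq[n]$ and $i_0\in I$. For each $i\in I$, let $\nu_i$ be an $(r,\eta,c_i)$-step from $i$. Consider the paths $i_0,i_1,\dots$ with $i_{t+1}\in\operatorname{supp}\nu_{i_t}$, stopped on leaving $I$. Suppose that each path stops within $B$ moves and has total cost at most $\Gamma$, and that $8B\eta\le1$.*

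*Then there is an $(r-1,\,24q\eta,\,12\Gamma)$-step from $i_0$ supported on the endpoints of these paths.*

*Proof.* Fix a distribution $\pi$ on conditions of size at most $r-1$. Put $\bar\rho=\mathbb E_{E\sim\pi}\,\rho_E$ and $\bar x=\mathbb E_{E\sim\pi}\,x(E)$. By the minimax theorem, it suffices to find, for each $\pi$, a random endpoint $m$ with

$$\mathbb E\,\bar\rho(i_0,m)\le24q\eta\,\bar x+12\Gamma . \tag{6}$$

*The walk.* For $i\in I$, Markov's inequality shows that the jobs $j$ with

$$\bar\rho(i,j)\le2(\eta\bar x+c_i) \tag{7}$$

have $\nu_i$-measure at least $1/2$. Let $\mu_i$ be $\nu_i$ conditioned on these jobs, so that $\mu_i\le2\nu_i$. Run the Markov chain $i_0,\dots,i_B$ that moves according to $\mu_i$ in $I$ and stays put outside $I$. Let $m=i_B$. Then $m\notin I$, and in particular $m\ne i_0$.

*Few moves are decisive.* Let $h_t(i,m)$ be the probability of ending at $m$ when starting from $i$ at time $t$. Put

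$$R_t=\frac{h_{t+1}(i_{t+1},m)}{h_t(i_t,m)},$$

and call move $t$ *decisive* if $R_t>2$. Moves outside $I$ have $R_t=1$.

The product of the $R_t$ telescopes to $1/h_0(i_0,m)$. Hence $\mathbb E\sum_t\ln R_t$ is the entropy of $m$, which is at most $q$. Also, for $i\in I$,

$$\mathbb E[1/R_t\mid i_t=i]=\sum_j\mu_i(j)\sum_{m:\,h_{t+1}(j,m)>0}h_t(i,m)\le1 .$$

The function $\ln R-1+1/R$ is nonnegative, and it exceeds $\ln2-\frac12>\frac16$ when $R>2$. Therefore

$$\mathbb E[\text{number of decisive moves}]\le6q . \tag{8}$$

*Absorbing the other moves.* Fix an endpoint $m$ of positive probability and a condition $E$ with $|E|\le r-1$. Put $E'=E\cup\{(m,i_0)\}$. Since $E'$ already contains $(m,i_0)$, the triangle inequality in (1) gives, along every path to $m$,

$$\rho_E(i_0,m)=x(E')=\rho_{E'}(i_0,m)\le\sum_t\rho_{E'}(i_t,i_{t+1}). \tag{9}$$

Conditioned on $m$, the chain moves from $i\in I$ to $j$ at time $t$ with probability $\mu_i(j)\,h_{t+1}(j,m)/h_t(i,m)$. For a nondecisive move, this is at most $4\nu_i(j)$. Since $|E'|\le r$, the nondecisive moves contribute at most

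$$\mathbb E\Big[\sum_{t:\,i_t\in I}4\big(\eta\,x(E')+c_{i_t}\big)\ \Big|\ m\Big]\le\tfrac12x(E')+4\Gamma$$

to the conditional expectation of the sum in (9). For decisive moves we use $\rho_{E'}\le\rho_E$. Rearranging gives

$$\rho_E(i_0,m)\le8\Gamma+2\,\mathbb E\Big[\sum_{t\text{ decisive}}\rho_E(i_t,i_{t+1})\ \Big|\ m\Big].$$

Average over $E\sim\pi$ and over $m$. By (7) and (8),

$$\mathbb E\,\bar\rho(i_0,m)\le8\Gamma+4\,(6q\eta\bar x+\Gamma),$$

which is (6). ∎

We now apply Lemma 2 at $k$ successive scales.

**Lemma 3.** *In Algorithm 1, $D(g)\ge\Delta$ for every $g\in G$.*

*Proof.* Suppose that $D(g)<\Delta$. Let $\tau=2\Delta/b^k\le\Delta/n$. Give rank $0$ to the jobs of $W$ and rank $r$ to the $r$-th job inserted in Step 3. Put

$$\varphi(i)=D(i)+\tau\cdot\operatorname{rank}(i).$$

Then $\varphi(g)<2\Delta=b^k\tau$.

For $i\in V\setminus W$, let $r'$ attain the minimum defining $D(i)$. Let $\nu_i$ attain $\lambda_i(S_{r'})$ in (4), and put $c_i=\lambda_i(S_{r'})+\tau$. Then $\nu_i$ is a $(k,\varepsilon,c_i)$-step from $i$, which we call its *basic step*. Moreover,

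$$0\le\varphi(j)\le\varphi(i)-c_i\qquad\text{for all }j\in\operatorname{supp}\nu_i . \tag{10}$$

A *window of scale $a$* is an interval $[zb^a\tau,(z+1)b^a\tau)$, where $z\ge0$ is an integer. A job $i\in V\setminus W$ is *inside* a window $J$ if $[\varphi(i)-c_i,\varphi(i)]\subseteq J$. Jobs of $W$ are inside no window. Define $\kappa_0=0$ and $\kappa_{a+1}=12(\kappa_a+1)$, so that $\kappa_a=12(12^a-1)/11\le2\cdot12^a$.

**Claim.** *Let $0\le a\le k$, and let $i$ be inside a window $J$ of scale $a$. Then there is a $\big(k-a,\ \varepsilon(24q)^a,\ \kappa_ab^a\tau\big)$-step from $i$ supported on jobs of $V$ that are not inside $J$ and have smaller $\varphi$ than $i$.*

For $a=0$ the claim is vacuous, because $c_i\ge\tau$ and windows are half-open.

Assume the claim for some $a<k$. Let $J$ be a window of scale $a+1$, and let $I$ be the set of jobs inside $J$. The window $J$ consists of $b$ subwindows of scale $a$. If $i\in I$ is inside a subwindow, assign it the step from the induction hypothesis, which we call a *long step*. Otherwise assign it its basic step. All these steps are valid at level $k-a$ with error $\eta=\varepsilon(24q)^a$.

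Along any resulting path, $\varphi$ decreases. By (10), a basic step lands below the current subwindow. A long step ends at a job that is not inside the current subwindow, so any further move from that subwindow is basic. Hence at most two moves start in each subwindow, and at most one of them is long. The path leaves $I$ within $B=2b$ moves.

The long steps cost at most $b\cdot\kappa_ab^a\tau$ in total. The intervals $[\varphi(i)-c_i,\varphi(i)]$ of the basic steps lie in $J$ and have disjoint interiors, so these steps cost at most $b^{a+1}\tau$. We may therefore take $\Gamma=(\kappa_a+1)b^{a+1}\tau$. Finally, $8B\eta=16b\varepsilon(24q)^a\le1$. Lemma 2 now proves the claim for $a+1$.

Apply the claim with $a=k$ and $J=[0,2\Delta)$. By (10), every job $i\in V\setminus W$ with $\varphi(i)\le\varphi(g)$ is inside $J$. We thus obtain a step $\nu$ from $g$ supported on $W$. Taking $E=\emptyset$ and using Lemma 1,

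$$\gamma\le\sum_w\nu(w)\,\rho(g,w)\le\varepsilon(24q)^k+2\kappa_k\Delta\le\frac\gamma2+\frac\gamma4 ,$$

a contradiction. ∎

*Proof of Theorem 1.* Run $\mathrm{Round}([n])$. By Lemma 3, each split satisfies $W\subseteq S$ and $G\cap S=\emptyset$. Both parts have at most $15|V|/16$ jobs, so each job takes part in at most $16q$ splits. The algorithm solves $O(n^3)$ linear programs of the form (4), which gives the running time.

Fix an instance and a job $i$, and consider a split involving $i$. Put $Z=1/(D(i)-\theta)$ if $i\notin S$, and $Z=0$ otherwise. The set sampled in Step 4 has measure at least $\Delta/2$. On this set, $i\notin S$ implies $D(i)-\theta>\Delta/(2n)$. Conditioned on the earlier splits,

$$\mathbb E Z\le\frac2\Delta\int_{\Delta/(2n)}^{\Delta+\Delta/(2n)}\frac{dy}{y}=\frac{2\ln(2n+1)}{\Delta}\le\frac{4q}{\Delta}. \tag{11}$$

Suppose that $i\notin S$ and $p(S)>d_i/\varepsilon$. Substituting $\nu(j)=p_j/p(S)$ in (4) and comparing with (2) gives $\lambda_i(S)\le F_i/p(S)$. By (5), it follows that $p(S)\le ZF_i$. Hence, whenever $i\notin S$,

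$$p(S)\le d_i/\varepsilon+ZF_i .$$

The predecessors of $i$ are exactly the jobs in the sets $S$ of those splits in which $i$ goes late. By (3), $p_i\le d_i+F_i$. Summing over the splits,

$$C_i(\sigma)\le\Big(1+\frac{16q}{\varepsilon}\Big)d_i+\Big(1+\sum Z\Big)F_i .$$

We have $1+16q/\varepsilon\le s_k\le s$, and (11) gives $\mathbb E[1+\sum Z]\le\beta_k$. Dividing by $s$ completes the proof. ∎

## 4 Adversarial OMMT

### 4.1 Lower Bound on $\alpha$-regret

We first adapt the halving construction of [5]. Using zero due dates makes it valid at every speed.

**Theorem 2.** *Let $K=\lfloor\log_2n\rfloor$, let $T$ be a multiple of $K$, and let $\alpha\ge0$. There is a randomized oblivious adversary against which every learner of speed $s$ satisfies*

$$\mathbb E[\mathrm{ALG}^s_T-\alpha\,\mathrm{OPT}_T]\ge\frac1n\left(\frac{T}{4s}-\frac{2\alpha T}{K}-\alpha\sqrt{T\ln n}\right).$$

*In particular, sublinear $\alpha$-regret requires $\alpha\ge K/(8s)$.*

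*Proof.* Draw a uniformly random permutation $\sigma^\star$. There are $K$ phases of $T/K$ rounds, with $m=2^K,2^{K-1},\dots,2$. In each phase, the first $m$ jobs of $\sigma^\star$ are active. In each round, one uniformly random active job has processing time $1$, and all other jobs have processing time $0$. The remaining active jobs have due date $0$. All other due dates are $1$.

Let $j^\star$ be the first job of $\sigma^\star$. Given the history and the active sets so far, $j^\star$ is uniform on the current active set. Whatever order the learner plays, the job of length $1$ strictly precedes $j^\star$ with probability $(m-1)/(2m)\ge1/4$. Thus $\mathbb E\,\mathrm{ALG}_T^s\ge T/(4sn)$.

Under $\sigma^\star$, the job in position $r$ is late by $1$ with probability $(r-1)/m$ when $m\ge r$, and is never late otherwise. Its expected total tardiness is at most $2T/K$. The rounds are independent given $\sigma^\star$, so Hoeffding's maximal bound gives $\mathbb E\,\mathrm{OPT}_T\le(2T/K+\sqrt{T\ln n})/n$. ∎

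### 4.2 Failure of the Relaxation at Low Speed

The polynomial speed in Theorem 1 cannot be avoided by a better rounding of the same relaxation.

**Proposition 1.** *Let $k\ge0$, let $u>(2k+2)s$ be an integer, and let $n\ge(2k)!\,u^{2k+2}$. There are a point $x\in Q_k$ and finitely many instances such that all surrogate tardinesses at $x$ are zero, but every permutation has a late job at speed $s$ in one of the instances.*

The construction is in Appendix A.2. For fixed $k$, any guarantee of the form in Theorem 1 therefore requires speed $\Omega(n^{1/(2k+2)})$. For the unlifted relaxation, this is $\Omega(\sqrt n)$.

### 4.3 Reduction to a Convex Surrogate Problem

If $p^{(t)}([n])>2n$, the normalization in Section 2.1 forces $d_i^{(t)}\ge p^{(t)}([n])-n>p^{(t)}([n])/2$ for every $i$. No job can then be late at speed $s\ge2$. In such a round we set $f_i^{(t)}=0$. In all other rounds we set

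$$f^{(t)}_i(x)=\frac1nF_i(x;\boldsymbol p^{(t)},\boldsymbol d^{(t)}).$$

These functions are convex, take values in $[0,1]$, and satisfy $f^{(t)}_i(x_\sigma)\le\ell^{(t)}_{i,1}(\sigma)$. If $f_i^{(t)}(x)>0$, then $d_i^{(t)}<p^{(t)}([n])\le2n$, so (2) provides a subgradient of norm at most $4$. Otherwise $0$ is a subgradient.

**Algorithm 2.** Start with any $x^{(1)}\in Q_k$ and with $L^{(0)}_i=q$ for all $i$. In round $t$:

1. Play the permutation obtained by rounding $x^{(t)}$ with fresh randomness.
2. Observe the instance. Put $w_i^{(t)}=(L_i^{(t-1)})^{q-1}$ and $L_i^{(t)}=L_i^{(t-1)}+f_i^{(t)}(x^{(t)})$.
3. Obtain $x^{(t+1)}\in Q_k$ by a projected subgradient step on $\sum_iw_i^{(t)}f_i^{(t)}$, with step size $\eta_t=n^{k+1}/(4\|\boldsymbol w^{(t)}\|_1\sqrt t)$.

**Lemma 4.** *For every sequence of instances,*

$$\max_i\sum_{t=1}^Tf^{(t)}_i(x^{(t)})\le e^2q\,\mathrm{OPT}_T+6e^2q\,n^{k+1}\sqrt T+eq .$$

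Appendix A.3 contains the proof. Combining this bound with the rounding gives the main result.

**Theorem 3.** *Let $k\ge1$ and $s\ge s_k$. Algorithm 2 takes $n^{O(k)}$ time per round and needs neither $T$ nor $\mathrm{OPT}_T$. Against every adaptive adversary,*

$$\mathbb E[\mathrm{ALG}^s_T-\alpha\,\mathrm{OPT}_T]=O\big(n^{k+1}\sqrt T\log n\big),\qquad\text{where}\quad \alpha=\frac{e^2q\beta_k}{s}=O\!\left(\frac{12^k\log^4n}{s}\right).$$

*Proof.* Condition on the past and on the instance of round $t$. The rounding in that round is independent of both. By Theorem 1, the conditional mean of $\ell^{(t)}_{i,s}(\sigma^{(t)})$ is at most $(\beta_k/s)f_i^{(t)}(x^{(t)})$.

For each job, the deviations from these means are martingale differences in $[-1,1]$. By the Azuma–Hoeffding maximal bound, the expected maximum of their $n$ sums is at most $\sqrt{2T\ln n}$. Hence

$$\mathbb E\,\mathrm{ALG}^s_T\le\frac{\beta_k}{s}\,\mathbb E\Big[\max_i\sum_tf_i^{(t)}(x^{(t)})\Big]+\sqrt{2T\ln n}.$$

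Lemma 4 holds on every realized sequence, and $\beta_k/s\le3$. The theorem follows. ∎

**Corollary 1.** *The following hold for all sufficiently large $n$.*

1. *For fixed $\delta>0$ and $s\ge n^\delta$, a polynomial-time learner has expected $\alpha$-regret $\mathrm{poly}(n)\sqrt T$ with $\alpha=O(\log^4n/s)$. In particular, the same bound holds for its $1$-regret.*
2. *At speed $2^{O(\sqrt{\log n\log\log n})}$, expected $1$-regret $N\sqrt T$ is achievable in time $N$ per round, where $N=n^{O(\sqrt{\log n/\log\log n})}$.*

*Proof.* For the first statement, take $k=\lfloor1/\delta\rfloor+1$. For the second, take $k=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and $s=3e^2q\,s_k$. ∎

### 4.4 General Cost Functions

Suppose instead that each round reveals, for each job, a nondecreasing step function

$$h(C)=\sum_za_z\mathbf 1\{C>z\},\qquad z>0,\quad a_z\ge0,\quad\sum_za_z\le1 .$$

The learner pays $h(C_i/s)$ and the comparator pays $h(C_i)$. The objective is again the largest cumulative cost of a job.

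**Theorem 4.** *For these costs and $s\ge s_k$, expected $\alpha$-regret $O(\alpha\,n^{k+1}\sqrt T)$ is achievable with $\alpha=O(12^k\log^3n)$. The time per round is polynomial in $n^k$ and the number of steps.*

*Proof.* Fix a job $i$ and a threshold $z$. If $p_i>z$, put $H_{i,z}(x)=1$. Otherwise put

$$H_{i,z}(x)=\max_{|E|\le k}\ \max_\nu\Big(\sum_j\nu(j)\rho_E(i,j)-\varepsilon x(E)\Big)_+,$$

where $\nu$ ranges over distributions on $[n]\setminus\{i\}$ with $\nu(j)\le\varepsilon p_j/z$. If there is no such distribution, put $H_{i,z}=0$.

This function is convex, lies in $[0,1]$, has subgradients of norm at most $2$, and can be evaluated by linear programming. If $C_i(\sigma)\le z$, every admissible $\nu$ gives mass at most $\varepsilon$ to the predecessors of $i$. Thus $H_{i,z}(x_\sigma)\le\mathbf 1\{C_i(\sigma)>z\}$.

Assume $p_i\le z$, and consider a split with $i\notin S$ and $p(S)>z/\varepsilon$. The distribution $\nu(j)=p_j/p(S)$ on $S$ is admissible, so (5) gives $0<D(i)-\theta\le H_{i,z}(x)$. This has probability at most $2H_{i,z}(x)/\Delta$. If it happens in none of the at most $16q$ splits, then $C_i(\sigma)\le s_kz$. Therefore

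$$\Pr[C_i(\sigma)/s>z]\le\frac{32q}{\Delta}\,H_{i,z}(x).$$

This inequality is trivial when $p_i>z$.

Run Algorithm 2 with $f_i=\sum_za_zH_{i,z}$. The proofs of Lemma 4 and Theorem 3 apply with $32q/\Delta=O(12^kq^2)$ in place of $\beta_k/s$. ∎

## 5 Conclusion and Future Work

At every polynomial speed, adversarial OMMT has a polynomial-time learner whose factor is optimal up to $O(\log^3n)$. Two questions are whether this gap can be closed and whether subpolynomial speed suffices in polynomial time. By Proposition 1, a positive answer to the second cannot come from rounding $Q_k$ with the surrogate (2) at a fixed level.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Start with $U=V$, and repeat the following while $|U|>3|V|/4$. In each iteration $|U|\ge2$. Choose $v\in U$, and define the early and late balls

$$B^-(r)=\{j\in U:\rho(j,v)\le r\},\qquad B^+(r)=\{j\in U:\rho(v,j)\le r\}.$$

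By (1), the two balls of radius $2q\gamma=2/5$ share only $v$. Choose a type $B\in\{B^-,B^+\}$ with $|B(2/5)|\le(|U|+1)/2$. Since $2^{2q}\ge n$, some $r\in\{0,\gamma,\dots,(2q-1)\gamma\}$ satisfies $|B(r+\gamma)|\le2|B(r)|$. Record $B(r)$ as an early or late *core*, according to its type, and delete $B(r+\gamma)$ from $U$.

By the triangle inequality, each $w$ in an early core satisfies $\rho(j,w)>\gamma$ for every surviving job $j$. Likewise, each $g$ in a late core satisfies $\rho(g,j)>\gamma$ for every surviving job $j$.

The last iteration leaves at least $(|U|-1)/2\ge|U|/4>3|V|/16$ jobs. At least $|V|/4$ jobs are deleted in total, and at least half of them lie in cores. Hence the cores of one type contain at least $|V|/16$ jobs.

If that type is early, let $W$ be the union of the early cores and let $G$ be the final $U$. Otherwise, let $G$ be the union of the late cores and let $W$ be the final $U$. ∎

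### A.2 Proof of Proposition 1

Let $L=(2k)!\,u^{2k+1}$. Choose disjoint layers $A_0,\dots,A_{L-1}$ of $u$ jobs each, indexed modulo $L$. In instance $a$, the jobs of $A_{a+1}$ have processing time $1$ and all other jobs have processing time $0$. The jobs of $A_a$ have due date $2k+2$ and all other jobs have due date $u$.

In any permutation, consider the last job that belongs to a layer, say $A_a$. In instance $a$, it completes at time $u/s>2k+2$ and is late.

We define $x(E)$ as the probability that the following random permutation satisfies $E$. Choose a uniform index $R$, list the layers as $A_R,A_{R+1},\dots,A_{R-1}$, and append any remaining jobs. Use a fixed order within each of these groups. Then mark each job independently with probability $1/u$, and move the marked jobs to the front, sorted by independent uniform keys. As a convex combination of permutations, $x$ lies in $Q_k$.

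Fix an instance $a$, a job $i\in A_a$, and a condition $E$ with $|E|\le k$ and $x(E)>0$. Let $J$ be the set of at most $2k$ jobs appearing in $E$. Some order of $J$ satisfies $E$, and all jobs of $J$ may be marked and sorted in that order. Hence

$$x(E)\ge\frac{u^{-2k}}{(2k)!}=\frac uL .$$

The event $R=a+1$ therefore contributes at most $u/L\le x(E)$ to $\mathbb E[C_i\mathbf 1_E]$.

If $R\ne a+1$, only marked jobs of $A_{a+1}$ can precede $i$. At most $2k$ of them lie in $J$. The number outside $J$ has mean at most $1$ and is independent of $R$ and of the relative order of $J$. This case contributes at most $(2k+1)x(E)$.

Thus $\mathbb E[(C_i-d_i)\mathbf 1_E]\le0$. This is the expression inside (2), and conditions with $x(E)=0$ contribute zero. Hence $F_i=0$. For jobs outside $A_a$, the same follows from (3). ∎

### A.3 Proof of Lemma 4

Let $\sigma^\star$ attain $\mathrm{OPT}_T$, and write $g^{(t)}=\sum_iw_i^{(t)}f_i^{(t)}$. Each weight is nondecreasing in $t$, so

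$$\sum_tg^{(t)}(x_{\sigma^\star})\le\|\boldsymbol w^{(T)}\|_1\,\mathrm{OPT}_T .$$

We use the standard bound for projected subgradient descent [18]. With nonincreasing step sizes $\eta_t$, subgradients $\nabla_t$ and a domain of diameter at most $d$, the regret is at most $d^2/(2\eta_T)+\frac12\sum_t\eta_t\|\nabla_t\|_2^2$. Here $d=n^{k+1}$ and $\|\nabla_t\|_2\le4\|\boldsymbol w^{(t)}\|_1$. Therefore

$$\sum_tg^{(t)}(x^{(t)})\le\|\boldsymbol w^{(T)}\|_1\big(\mathrm{OPT}_T+6n^{k+1}\sqrt T\big). \tag{12}$$

Let $M_t=\|\boldsymbol L^{(t)}\|_q$. For $L\ge q$ and $f\in[0,1]$,

$$(L+f)^q-L^q\le q(L+f)^{q-1}f\le eq\,L^{q-1}f .$$

Summing over jobs and rounds gives $M_T^q\le M_0^q+eq\sum_tg^{(t)}(x^{(t)})$. By Hölder's inequality and $n^{1/q}\le e$, we have $\|\boldsymbol w^{(T)}\|_1\le eM_T^{q-1}$. Together with (12), this yields

$$M_T^q\le M_0^q+e^2q\,M_T^{q-1}\big(\mathrm{OPT}_T+6n^{k+1}\sqrt T\big).$$

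Divide by $M_T^{q-1}$, and use $M_0\le M_T$ and $M_0\le eq$. The lemma follows because $\max_i\sum_tf_i^{(t)}(x^{(t)})\le M_T$. ∎
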